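# THE CAUCHY BOUNDARY FOR LOCALLY POLYNOMIAL VARYING COEFFICIENT MODELS WITH MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a local restriction can improve the logarithmic convergence rates for varying coefficient models with a mismeasured covariate. The coefficients are taken to be polynomials of known degree on a known interval of length $2r$, on which the design is nondegenerate. Suppose that the error characteristic function decays like $e^{-\Lambda(|t|)}$ up to polynomial factors, that two of its derivatives decay as fast, and that $\Lambda$ is concave or convex. We give explicit upper and lower bounds on the minimax rate which agree up to an arbitrarily small change in $r$. The parametric rate is attainable if and only if $\int_1^\infty t^{-2}\Lambda(t)dt<\infty$. On the Cauchy boundary $\Lambda(t)=\mu t$, the rate is polynomial with exponent $\pi^{-1}\arctan\sinh(\pi r/2\mu)$. For $\Lambda(t)=\mu t^\gamma$ with $\gamma>1$, no polynomial rate is attainable. Given a repeated measurement, mean zero errors and finite variances, a bandwidth-free estimator attains the corresponding bounds when the error distribution is unknown and possibly asymmetric.

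## 1. INTRODUCTION

In the varying coefficient model of Hastie and Tibshirani (1993), the slopes of a linear regression are functions of a further covariate. When that covariate is subject to classical measurement error, the model reads

$$Y=X'\beta(W^*)+U,\qquad E[U|X,W^*]=0,\qquad W=W^*+\epsilon, \tag{1.1}$$

where $X\in\mathbb R^k$, $W^*\in\mathbb R$, and only $(Y,X,W)$ is observed. Dong, Otsu and Taylor (2019, hereafter DOT) estimate $\beta$ by deconvolution kernels. For supersmooth errors, whose characteristic functions decay like $e^{-\mu|t|^\gamma}$, their variance bound changes form at $\gamma=1$, the 'Cauchy boundary' of van Es and Uh (2004). This change involves only a power of the bandwidth. With $p$ derivatives, the resulting rate is $(\log n)^{-p/\gamma}$ on both sides.

In this paper, we ask how far these rates can be improved by assuming more about $\beta$ near the point of interest. We take the extreme case in which $\beta$ is a polynomial of known degree on a known interval of length $2r$, and is unrestricted elsewhere. Spline and threshold specifications with known knots are examples. Our lower bounds use coefficients that are constant on the interval, so they also limit what weaker local smoothness conditions can deliver.

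In this model the Cauchy boundary separates three regimes. Under moment conditions, a nondegenerate design on the interval, and bounds on the error characteristic function and two of its derivatives, the minimax rate with a known error distribution is

$$\begin{array}{ll}
n^{-1/2} & \text{if }\gamma<1,\\[2pt]
n^{-\frac1\pi\arctan\sinh\left(\frac{\pi r}{2\mu}\right)+o(1)} & \text{if }\gamma=1,\\[2pt]
\exp\left\{-(r+o(1))\left(\frac{\log n}{2\mu}\right)^{1/\gamma}\right\} & \text{if }1<\gamma\le2.
\end{array}$$

All three follow from one formula, which holds when $\mu t^\gamma$ is replaced by any increasing, unbounded, concave or convex function $\Lambda$. The formula is sharp up to an arbitrarily small change in $r$. It also shows that the parametric rate is attainable exactly when $\int_1^\infty t^{-2}\Lambda(t)dt$ is finite.

We then let the error distribution be unknown, with mean zero, and suppose that a repeated measurement is available and that variances are finite. In such a setting DOT use the estimator of Li and Vuong (1998) to allow for asymmetry, and obtain slower bounds that depend on the characteristic function of $W^*$. For our model we construct an estimator that needs no condition on that function and no knowledge of $\Lambda$. In the worst case over our class of errors, knowing the error distribution would not improve its rate, again up to an arbitrarily small change in $r$.

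Logarithmic rates under finite smoothness go back to Fan (1991) and Fan and Truong (1993), and Delaigle, Fan and Carroll (2009) obtain them for local polynomial estimators. Faster rates are known under global restrictions. Hausman, Newey, Ichimura and Powell (1991) treat polynomial regressions, while Butucea and Tsybakov (2008) and Kim and Sen (2026) treat densities that are supersmooth on the whole line. For normal errors, Chen, Gu and Kwon (2025) rule out polynomial rates for regressions on a non-analytic transformation of a latent variable. Rates with repeated measurements are studied by Delaigle, Hall and Meister (2008) under symmetry, and by Comte and Kappus (2015), Kurisu and Otsu (2022), and Chen and Zhang (2024) without it.

The closest earlier work is Butucea and Taupin (2008). For parametric regressions, they insert a smooth weight into the least squares criterion, and use compactly supported weights when the regression function is not smooth. Attaining the parametric rate for a known error with $\gamma<1$ is essentially their idea. To our knowledge, the lower bounds, the matching rates on and beyond the boundary, and their attainment with an unknown error are new.

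Our tools are classical. The integral condition is that of Paley and Wiener (1934) and Ingham (1934). Our kernels are convolutions of the window of van der Maas (1954). The rate formula and the way these windows are mixed are analogues of constructions in weighted potential theory (Mhaskar and Saff, 1985, and Buyarov and Rakhmanov, 1999). Complex-analytic two-point bounds for other indirect problems appear in Polyanskiy and Wu (2019).

Section 2 treats a known error distribution and Section 3 an unknown one. Section 4 gives examples, and Section 5 lists what remains open. All proofs are in the appendices.

## 2. CASE OF KNOWN ERROR DISTRIBUTION

**2.1. Setup and estimator.** After a translation, the interval is $I=[-r,r]$. We suppose that

$$\beta(w)=\theta_0+\theta_1w+\cdots+\theta_dw^d\quad\text{for }w\in I, \tag{2.1}$$

where $r>0$ and $d\ge0$ are known, and we write $\theta=(\theta_0',\dots,\theta_d')'$ and $\mathbf p(w)=(1,w,\dots,w^d)'$. Let $f^{\rm ft}(t)=\int e^{itx}f(x)dx$, and let $g=f_\epsilon^{\rm ft}$ be the characteristic function of the error.

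For any bounded weight $\kappa$ that vanishes outside $I$, (1.1) and (2.1) imply $S(\kappa)\theta=Q(\kappa)$, where

$$S(\kappa)=E[\kappa(W^*)\,\mathbf p(W^*)\mathbf p(W^*)'\otimes XX'],\qquad Q(\kappa)=E[\kappa(W^*)\,\mathbf p(W^*)\otimes XY].$$

Put $\kappa_l(w)=w^l\kappa(w)$. Let $\mathcal K$ be the set of continuous functions $\kappa\ge0$ that vanish outside $I$ and satisfy

$$\lambda_{\min}\Big(\int\kappa(w)\mathbf p(w)\mathbf p(w)'dw\Big)\ge1,\qquad \lim_{|t|\to\infty}\max_{0\le l\le2d}|\kappa_l^{\rm ft}(t)|e^{\sqrt{|t|}}=0.$$

Throughout, $V$ denotes an entry of $XX'$ or $XY$. For $\kappa\in\mathcal K$, every entry of $S(\kappa)$ and $Q(\kappa)$ has the form

$$E[V\kappa_l(W^*)]=\frac1{2\pi}\int\kappa_l^{\rm ft}(-t)M_V(t)dt,\qquad M_V(t)=E[Ve^{itW^*}], \tag{2.2}$$

with $l\le2d$. Our estimator of $M_V(t)$, and the size of its error, are

$$\hat M_V(t)=\frac{1\{|g(t)|\ge n^{-1/2}\}}{g(t)}\,\frac1n\sum_{j=1}^nV_je^{itW_j},\qquad \sigma_n(t)=\min\Big\{1,\frac{n^{-1/2}}{|g(t)|}\Big\}.$$

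In the spirit of Donoho (1994), we choose the weight by minimising a bound on the error in (2.2). Define the convex criterion

$$J(\kappa;\sigma)=\max_{0\le l\le2d}\ \sup_t|\kappa_l^{\rm ft}(t)|\,\sigma(t)\,e^{\sqrt{|t|}},$$

and take $\hat\kappa\in\mathcal K$ with $J(\hat\kappa;\sigma_n)\le2\inf_{\mathcal K}J(\cdot\,;\sigma_n)$. Let $\hat S$ and $\hat Q$ be obtained by inserting $\hat\kappa$ and $\hat M_V$ in (2.2). The estimator is

$$\hat\theta=\hat S^{-1}\hat Q,\qquad \hat\beta(w)=\hat\theta_0+\hat\theta_1w+\cdots+\hat\theta_dw^d, \tag{2.3}$$

with $\hat\theta=0$ if $\hat S$ is singular. This is a local polynomial deconvolution estimator in which the shape of the kernel changes with $n$, while the interval stays fixed.

**2.2. Asymptotic properties.** Fix constants $L\ge1$ and $m\ge0$.

**Assumption P.**

(1): The sample is i.i.d. from (1.1), $\epsilon$ is independent of $(Y,X,W^*)$, $E|X|^4\le L$, and $E|XY|^2\le L$.

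(2): Equation (2.1) holds with $|\theta|\le L$.

(3): $W^*$ has a density, and $\lambda_{\min}(E[XX'|W^*=w])f_{W^*}(w)\ge1/L$ for almost every $w\in I$.

**Assumption E.** The error has a density, and there is a function $\Lambda$ on $[0,\infty)$ with the following properties.

(1): $\Lambda$ is continuous, strictly increasing and unbounded, $\Lambda(0)=0$, and $\Lambda$ is either concave or convex.

(2): $|g(t)|\ge L^{-1}(1+|t|)^{-m}e^{-\Lambda(|t|)}$ for all $t$.

(3): On $|t|\ge1$, $g$ is twice continuously differentiable and $|g^{(l)}(t)|\le L(1+|t|)^me^{-\Lambda(|t|)}$ for $l=0,1,2$.

Assumption P requires no smoothness of the design, and none of $\beta$ outside $I$. Assumption E covers ordinary smooth and supersmooth errors together and does not require symmetry. In this section, part (2) is used for the upper bound and part (3) for the lower bound. Derivative conditions of this kind also appear in the lower bounds of Fan (1991).

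For $n\ge2$ and $\rho>0$, define

$$\Lambda_n(t)=\min\{\Lambda(t),\tfrac12\log n\},\qquad H_n(\tau)=\frac2\pi\int_0^{\pi/2}\Lambda_n\Big(\frac{\tau}{\cos\phi}\Big)d\phi,$$

$$D_n(\rho)=\max_{\tau\ge0}\{H_n(\tau)-\rho\tau\},\qquad \delta_n(\rho)=n^{-1/2}e^{D_n(\rho)}. \tag{2.4}$$

For a given error distribution, let $\mathcal P$ be the set of distributions satisfying Assumption P.

**Theorem 1.** *Suppose that Assumption E holds.*

(i): *For every $\rho\in(0,r)$, uniformly over $\mathcal P$,*

$$\sup_{w\in I}|\hat\beta(w)-\beta(w)|=O_p(\delta_n(\rho)).$$

(ii): *Let $L\ge L_0$, where $L_0$ depends only on $r$ and $k$. For every $\rho>r$ there is $c>0$ such that, for all $n\ge2$, all $w^*\in I$ and every estimator $\check\beta$,*

$$\sup_{P\in\mathcal P}P\{|\check\beta-\beta(w^*)|\ge c\,\delta_n(\rho)\}\ge\tfrac14.$$

Thus $e^{D_n}$ is the factor lost to measurement error. The bounds are the same for every degree $d$ and every point of $I$.

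The proof of (ii) uses two distributions that share a fixed design and have $\beta$ constant on $I$. They satisfy Assumption M of DOT for every order of smoothness, with bounds that do not depend on $n$. Hence the lower bound persists if the design is known and any finite order of smoothness is imposed outside $I$.

To state the consequences, let $\mathcal R_n$ be the infimum of those $\delta$ for which some estimator satisfies $P\{|\check\beta-\beta(w^*)|>\delta\}\le1/5$ for all $P\in\mathcal P$.

**Theorem 2.** *Suppose that Assumption E holds, $L\ge L_0$, and $w^*\in I$.*

(i): *If $\int_1^\infty t^{-2}\Lambda(t)dt<\infty$, then $\mathcal R_n\asymp n^{-1/2}$. Otherwise $\sqrt n\,\mathcal R_n\to\infty$.*

(ii): *If $\Lambda(t)=\mu t$, then*

$$\mathcal R_n=n^{-\frac1\pi\arctan\sinh\left(\frac{\pi r}{2\mu}\right)+o(1)}.$$

(iii): *If $\Lambda(t)=\mu t^\gamma$ with $1<\gamma\le2$, then*

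$$\mathcal R_n=\exp\Big\{-(r+o(1))\Big(\frac{\log n}{2\mu}\Big)^{1/\gamma}\Big\}.$$

(iv): *If $\Lambda$ is concave and $\Lambda(t)\sim\mu t/\log t$ as $t\to\infty$, then*

$$\mathcal R_n=n^{-1/2}\exp\big\{(\log n)^{\exp(-\pi r/2\mu)+o(1)}\big\}.$$

By (i), whether the parametric rate is attainable does not depend on the length of the interval. It is attainable for all $\gamma<1$, including the range $\gamma\le1/3$ that DOT exclude. In (ii), the exponent increases from $0$ to $1/2$ with $r/\mu$. Part (iii) shows that beyond the boundary no polynomial rate is possible, even for a coefficient known to be constant on a long interval. Part (iv) describes the transition just below the boundary.

## 3. CASE OF UNKNOWN ERROR DISTRIBUTION

**3.1. Setup and estimator.** Now $g$ and $\Lambda$ are unknown, and each observation includes a second measurement $W^{\rm r}=W^*+\epsilon^{\rm r}$.

**Assumption R.** $\epsilon$, $\epsilon^{\rm r}$ and $(Y,X,W^*)$ are mutually independent, the two errors have a common distribution, $E[\epsilon]=0$, $E[\epsilon^2]\le L$, and $E[W^{*2}]\le L$.

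Let $\Delta=W-W^{\rm r}$ and $\bar W=(W+W^{\rm r})/2$. Under Assumption R,

$$\psi_0(s):=E[e^{is\Delta}]=|g(s)|^2,\qquad \psi_1(s):=E[(W-EW)e^{is\Delta}]=-ig'(s)g(-s),$$

so that $g'/g=i\psi_1/\psi_0$. This variant of Kotlarski's identity (see Evdokimov, 2010) does not involve the characteristic function of $W^*$. With a threshold at $n^{-1/2}$, as in Neumann (1997), define

$$\hat\psi_0(s)=\max\Big\{\frac1n\sum_{j=1}^n\cos(s\Delta_j),\,n^{-1/2}\Big\},\qquad \hat\psi_1(s)=\frac1n\sum_{j=1}^n\Big(W_j-\frac1n\sum_{l=1}^nW_l\Big)e^{is\Delta_j},$$

and $\hat g(t)=\exp\{i\int_0^t\hat\psi_1(s)/\hat\psi_0(s)ds\}$. Let $\tilde M_V(t)$ be the projection of

$$\frac{1}{\hat g(t/2)^2}\,\frac1n\sum_{j=1}^nV_je^{it\bar W_j}$$

onto the complex disc with centre zero and radius $1+n^{-1}\sum_j|V_j|$. Put $\tilde\sigma_n(t)=n^{-1/2}/\hat\psi_0(t/2)$.

The estimator $\tilde\beta$ is defined as in (2.3), with $(\tilde M_V,\tilde\sigma_n)$ in place of $(\hat M_V,\sigma_n)$. It depends only on the data, $r$ and $d$. The selected weight $\tilde\kappa$ can be taken to be measurable. Indeed, $\mathcal K$ is separable in the norm $J(\cdot\,;1)$ and $n^{-1/2}\le\tilde\sigma_n\le1$, so the search can be confined to a fixed countable set.

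**3.2. Asymptotic properties.** Let

$$\Lambda^*(t)=\begin{cases}\Lambda(t)&\text{if }\Lambda\text{ is concave},\\ 2\Lambda(t/2)&\text{if }\Lambda\text{ is convex},\end{cases}$$

and let $\delta_n^*(\rho)$ be given by (2.4) with $\Lambda^*$ in place of $\Lambda$.

**Theorem 3.**

(i): *Fix $\Lambda$, $L$ and $m$. For every $\rho\in(0,r)$, uniformly over all distributions of $(Y,X,W^*,\epsilon,\epsilon^{\rm r})$ satisfying Assumptions P, E and R,*

$$\sup_{w\in I}|\tilde\beta(w)-\beta(w)|=O_p(\delta_n^*(\rho)).$$

(ii): *Let $L\ge L_0$, and let the error distribution be known and satisfy Assumptions E and R with $\Lambda(t)/\log t\to\infty$. Suppose that it is normal, or that $\inf_x(1+x^2)^2f_\epsilon(x)>0$. Then Theorem 1 (ii) holds with $\delta_n^*$ in place of $\delta_n$, for estimators that use both measurements and for the class defined by Assumptions P and R.*

The tail condition in (ii) does not restrict the worst case over errors. To see this, write $\operatorname{sinc}x=\sin x/x$, and let $f_0$ be the density proportional to $\operatorname{sinc}^4\{(x-\pi)/4\}+\operatorname{sinc}^4\{(x+\pi)/4\}$. It is symmetric, it has exact order $(1+x^2)^{-2}$, and $f_0^{\rm ft}$ vanishes outside $(-1,1)$. If $f_\epsilon$ satisfies Assumptions E and R, then for small $\eta>0$ the mixture $(1-\eta)f_\epsilon+\eta f_0$ satisfies them with $2L$ in place of $L$, and it meets the tail condition.

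So when $\Lambda(t)/\log t\to\infty$, the two parts of Theorem 3 match over the class of errors, although the lower bound lets the error be known and the upper bound does not. When the integral in Theorem 2 (i) converges, as it does for ordinary smooth errors, part (i) gives the parametric rate, which cannot be improved. These two cases are the sense in which an unknown, asymmetric error costs nothing in our model. They leave out only those concave $\Lambda$ that have a divergent integral and yet are of logarithmic size along a sequence. For these we prove the upper bound alone, and the optimality statement in the Introduction should be read with this exception.

For $\gamma\le1$, the rates are those of Theorem 2. For $\gamma>1$, the second measurement multiplies the exponent in Theorem 2 (iii) by $2^{1-1/\gamma}$.

## 4. EXAMPLES

The following distributions satisfy Assumption E for suitable $L$ and $m$.

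| Error distribution | $\Lambda(t)$ | Part of Theorem 2 |
|---|---|---|
| Laplace or gamma | $\log(1+t)$ | (i), parametric rate |
| Symmetric stable with index $\gamma<1$ | $\mu t^\gamma$ | (i), parametric rate |
| Cauchy with scale $s$ | $st$ | (ii) |
| Student $t_\nu$ with scale $s$ | $s\sqrt\nu\,t$ | (ii) |
| Logistic with standard deviation $\sigma$ | $\sqrt3\,\sigma t$ | (ii) |
| Logarithm of a gamma variable | $\pi t/2$ | (ii) |
| Normal with standard deviation $\sigma$ | $\sigma^2t^2/2$ | (iii) |

Several standard distributions therefore lie exactly on the boundary. There the exponent is about $0.23$, $0.37$ and $0.47$ for $r/\mu=1/2$, $1$ and $2$.

The log-gamma case is asymmetric and arises from multiplicative error. Suppose a positive covariate is multiplied by an independent gamma variable with known distribution, and the coefficients are constant on $[a,b]$. Taking logarithms gives $r=\frac12\log(b/a)$, and the exponent becomes

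$$\frac1\pi\arcsin\frac{b-a}{b+a},$$

whatever the shape parameter. For $b=3a$, the minimax rate is $n^{-1/6+o(1)}$.

For normal errors, the rate is $\exp\{-(r/\sigma+o(1))\sqrt{\log n}\}$ with one measurement. With two, $\log n$ is replaced by $2\log n$, and $\tilde\beta$ attains this rate without using normality.

## 5. CONCLUSION

For coefficients that are polynomial on a known interval, and errors satisfying Assumption E, we have found the minimax rate up to an arbitrarily small change in the length of the interval. The Cauchy boundary separates parametric from subpolynomial rates, and on the boundary the exponent is explicit. We have not determined the factors hidden in the $o(1)$ terms. Limit distributions, adaptation to an unknown interval, and the finite sample behaviour of the estimators also remain open.

## APPENDIX A. PROOFS FOR SECTION 2

**Notation.** The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $t$. In upper bounds they are uniform over the class considered. Put $\ell_n=\frac12\log n$ and $T_n=\Lambda^{-1}(\ell_n)$. The function $H_n$ is nondecreasing, and for $\tau>0$,

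$$H_n(\tau)=\frac2\pi\int_\tau^\infty\frac{\tau\Lambda_n(t)}{t\sqrt{t^2-\tau^2}}dt. \tag{A.1}$$

We write $H_n(\tau;\Lambda)$ and $D_n(\rho;\Lambda)$ to display the decay function. Directly from (2.4),

$$\Lambda^{(1)}(t)\le\Lambda^{(2)}(\lambda t)+C\ \text{ for all }t\ge0\quad\Longrightarrow\quad D_n(\lambda\rho;\Lambda^{(1)})\le D_n(\rho;\Lambda^{(2)})+C. \tag{A.2}$$

For each fixed $K$ we have $D_n(\rho)\le\max\{H_n(K),\ell_n-\rho K\}$, and $H_n(K)/\ell_n\to0$ by dominated convergence. Hence $\delta_n(\rho)\to0$.

**A.1. Proof of Theorem 1 (i).** Let $\eta_n=\|\hat S-S(\hat\kappa)\|+|\hat Q-Q(\hat\kappa)|$. By (2.2),

$$\eta_n\le C\,J(\hat\kappa;\sigma_n)\sum_V\int\frac{|\hat M_V(t)-M_V(t)|}{\sigma_n(t)}e^{-\sqrt{|t|}}dt. \tag{A.3}$$

By Assumption P (3), $\lambda_{\min}(S(\kappa))\ge1/L$ for every $\kappa\in\mathcal K$. So on the event $\eta_n\le1/(2L)$,

$$|\hat\theta-\theta|=\big|\hat S^{-1}[\hat Q-Q(\hat\kappa)-\{\hat S-S(\hat\kappa)\}\theta]\big|\le C\eta_n. \tag{A.4}$$

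If $|g(t)|\ge n^{-1/2}$, then $\hat M_V(t)$ is unbiased with variance at most $L\sigma_n(t)^2$. Otherwise its error is $|M_V(t)|\le\sqrt L$. Thus $E|\hat M_V(t)-M_V(t)|\le\sqrt L\sigma_n(t)$, and the sum in (A.3) has bounded expectation.

By Assumption E (2), $\sigma_n(t)\le L(1+|t|)^mn^{-1/2}e^{\Lambda_n(|t|)}$. With the weight $\kappa^{(n)}$ of Lemma 4,

$$J(\hat\kappa;\sigma_n)\le2J(\kappa^{(n)};\sigma_n)\le C\delta_n(\rho).$$

Hence $E[\eta_n]\le C\delta_n(\rho)\to0$, and the conclusion follows from (A.4). $\square$

**A.2. Proof of Theorem 1 (ii).** Choose $\lambda>1$ and $\eta>0$ with $\lambda(r+\eta)=\rho$. Let $\tau_n'$ attain the maximum in (2.4), and put

$$\tau_n=\lambda\tau_n'+\tau_0,\qquad \tau_0=\max\{3,\lambda/(\lambda-1)\},\qquad t_\phi=\tau_n/\cos\phi.$$

Apply Lemma 1 with $\Psi(t)=\Lambda_n(t/\lambda)$, $\tau=\tau_n$ and $R=r+\eta$, and call the resulting function $u_n$. Since $|t_\phi|\ge\tau_0$, we have $|t_\phi|/\lambda\le|t_\phi|-1$. Therefore

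$$|u_n(\phi)|\le\min\{\sqrt n,\ e^{\Lambda(|t_\phi|-1)}\}. \tag{A.5}$$

Let $\omega$ be an infinitely differentiable symmetric density supported on $[-\eta,\eta]$, and define

$$B_n(w)=n^{-1/2}\,\Re\,\frac1{2\pi}\int_{-\pi}^\pi u_n(\phi)\,\omega^{\rm ft}(t_\phi)\,e^{iwt_\phi}d\phi.$$

This is $n^{-1/2}$ times the real part of the function in Lemma 1, convolved with $\omega$. So on $I$ it equals the constant

$$b_n=n^{-1/2}\exp\{H_n(\tau_n/\lambda)-(r+\eta)\tau_n\}\ge e^{-(r+\eta)\tau_0}\delta_n(\rho). \tag{A.6}$$

By (A.5) and the rapid decay of $\omega^{\rm ft}$, the function $B_n$ and each of its derivatives are bounded uniformly in $n$.

*The two distributions.* Take a real Schwartz function $h$ that is positive on $I$ and has $h^{\rm ft}$ supported in $[-1,1]$. After rescaling $h$, there is a positive, infinitely differentiable density $f$ that equals $h$ on $I$ and is proportional to $(1+w^2)^{-2}$ for large $|w|$. Both functions depend only on $r$.

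Let $W^*$ have density $f$, and let $X$ be an independent vector of independent random signs. Under $P_\pm$, set

$$\beta_1=\pm c_*B_nh/f,\qquad \beta_2=\cdots=\beta_k=0,\qquad Y=X_1\xi,$$

where $\xi\in\{-1,1\}$ has conditional mean $\beta_1(W^*)$ given $(X,W^*)$. The constant $c_*>0$ is small enough that $|\beta_1|\le1/2$ for all $n$.

On $I$ we have $\beta_1=\pm c_*b_n$. Hence $P_\pm\in\mathcal P$ and $E[W^{*2}]\le L$ whenever $L\ge L_0(r,k)$. Since $h/f$ is a Schwartz function, every derivative of $\beta_1$ is bounded and integrable, uniformly in $n$.

*Their distance.* An observation is equivalent to $(X,\xi,W)$, and $X$ is independent of $(\xi,W)$. The density of $(\xi,W)$ is $\frac12(f_W\pm c_*\xi F_n)$, where $F_n=(B_nh)*f_\epsilon$ and $|c_*F_n|\le f_W/2$. Since $f_W(x)\ge c(1+x^2)^{-2}$, the $\chi^2$ divergence for one observation satisfies

$$\chi^2\le8c_*^2\int\frac{F_n^2}{f_W}\le Cc_*^2\,\|(1+x^2)F_n\|_2^2. \tag{A.7}$$

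Let $F^\phi$ be the convolution of $w\mapsto h(w)e^{iwt_\phi}$ with $f_\epsilon$. Its Fourier transform is $h^{\rm ft}(t+t_\phi)g(t)$, which vanishes unless $|t+t_\phi|\le1$. Plancherel's identity and Assumption E (3) give

$$\|(1+x^2)F^\phi\|_2\le C(1+|t_\phi|)^me^{-\Lambda(|t_\phi|-1)}. \tag{A.8}$$

By Minkowski's inequality, (A.5) and (A.8),

$$\|(1+x^2)F_n\|_2\le Cn^{-1/2}\sup_t|\omega^{\rm ft}(t)|(1+|t|)^m\le Cn^{-1/2}.$$

Thus $\chi^2\le Cc_*^2/n$. The total variation distance between the two laws of the sample is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$, which is at most $1/2$ for small $c_*$.

The two values of $\beta(w^*)$ are $2c_*b_n$ apart. So the probabilities of $\{|\check\beta-\beta(w^*)|\ge c_*b_n\}$ under $P_+$ and $P_-$ sum to at least $1/2$. The conclusion follows from (A.6). $\square$

**A.3. Proof of Theorem 2.** By Theorem 1, for any $0<\rho_-<r<\rho_+$ and all large $n$,

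$$c\,\delta_n(\rho_+)\le\mathcal R_n\le C\delta_n(\rho_-).$$

It suffices to evaluate $D_n(\rho)$ and then let $\rho_\pm\to r$.

*Part (i).* If the integral diverges, then $H_n(1)\to\infty$ by (A.1) and monotone convergence, so $D_n(\rho)\to\infty$. If it converges, then $\Lambda(x)/x\le\int_x^\infty t^{-2}\Lambda(t)dt\to0$. Hence

$$\sup_nH_n(\tau)\le\Lambda(2\tau)+C\tau\int_{2\tau}^\infty t^{-2}\Lambda(t)dt=o(\tau)\quad\text{as }\tau\to\infty,$$

and $0\le D_n(\rho)\le C$.

*Part (ii).* Here $H_n$ is concave. For $\tau=T_n\cos\phi_0$ with $0<\phi_0<\pi/2$,

$$H_n'(\tau)=\frac{2\mu}\pi\int_0^{\phi_0}\frac{d\phi}{\cos\phi}=\frac{2\mu}\pi\operatorname{arsinh}(\tan\phi_0),\qquad H_n(\tau)=\tau H_n'(\tau)+\ell_n\Big(1-\frac{2\phi_0}\pi\Big).$$

The maximum in (2.4) is attained where $\tan\phi_0=\sinh(\pi\rho/2\mu)$. This gives $\delta_n(\rho)=n^{-\phi_0/\pi}$.

*Part (iii).* Taking $\tau=T_n$ gives $D_n(\rho)\ge\ell_n-\rho T_n$. For $\lambda>1$, we have $H_n(T_n/\lambda)=c_\lambda\ell_n$ with a constant $c_\lambda<1$, so

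$$D_n(\rho)\le\max\{c_\lambda\ell_n,\ \ell_n-\rho T_n/\lambda\}.$$

Since $T_n=(\ell_n/\mu)^{1/\gamma}=o(\ell_n)$, we obtain $\log\delta_n(\rho)\sim-\rho T_n$.

*Part (iv).* Fix $x\in(0,1)$ and put $\tau=T_n^x$. By (A.1) and $\int_\tau^\infty\{(t^2-\tau^2)^{-1/2}-t^{-1}\}dt=\log2$,

$$\frac{H_n(\tau)}\tau=\frac{2\mu+o(1)}\pi\int_\tau^{T_n}\frac{dt}{t\log t}+O\Big(\frac1{\log\tau}+\frac{\ell_n}{T_n}\Big)\to\frac{2\mu}\pi\log\frac1x.$$

Let $x_0=e^{-\pi\rho/2\mu}$. If $x<x_0$, then $D_n(\rho)\ge cT_n^x$ for large $n$. If $x>x_0$, concavity of $H_n$ makes the objective in (2.4) negative beyond $T_n^x$ for large $n$, so $D_n(\rho)\le H_n(T_n^x)\le\rho T_n^x$. Since $\log T_n\sim\log\log n$, it follows that $D_n(\rho)=(\log n)^{x_0+o(1)}$. $\square$

## APPENDIX B. PROOFS FOR SECTION 3

**Notation.** Put $\bar\Lambda(t)=2\Lambda(t/2)$, which also satisfies Assumption E (1), and

$$s_n(t)=\min\{1,n^{-1/2}e^{\bar\Lambda(|t|)}\},\qquad G_n(s)=\sqrt n\Big\{\frac1n\sum_{j=1}^n\cos(s\Delta_j)-\psi_0(s)\Big\}.$$

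Since $E[\epsilon^2]\le L$, the bounds of Assumption E (3) extend to all $t$ with a larger constant. In particular,

$$|\psi_1(s)/\psi_0(s)|=|g'(s)/g(s)|\le C(1+|s|)^{2m}. \tag{B.1}$$

**B.1. Proof of Theorem 3 (i).** We first compare $\tilde\sigma_n$ with $s_n$. The numbers $\hat\psi_0(s)$ and $\max\{\psi_0(s),n^{-1/2}\}$ are both at least $n^{-1/2}$, and they differ by at most $n^{-1/2}|G_n(s)|$. So each is at most $1+|G_n(s)|$ times the other.

The function $G_n$ is even and $G_n(0)=0$. Therefore

$$|G_n(s)|\le(1+s^2)\zeta_n,\qquad \zeta_n=\int_0^\infty\frac{|G_n'(u)|}{1+u^2}du,$$

and $E[\zeta_n]\le C$ because $E|G_n'(u)|^2\le E[\Delta^2]$. By Assumption E, $\psi_0(t/2)$ is within a factor $C(1+|t|)^{2m}$ of $e^{-\bar\Lambda(|t|)}$. Combining these facts,

$$\max\Big\{\frac{\tilde\sigma_n(t)}{s_n(t)},\frac{s_n(t)}{\tilde\sigma_n(t)}\Big\}\le C(1+\zeta_n)(1+|t|)^{2m+2}\quad\text{for all }t. \tag{B.2}$$

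Next, write $\hat g=ge^{Z}$, where $Z(t)=i\int_0^t(\hat\psi_1/\hat\psi_0-\psi_1/\psi_0)ds$. We have

$$\Big|\frac{\hat\psi_1}{\hat\psi_0}-\frac{\psi_1}{\psi_0}\Big|\le\frac{1+|G_n|}{\psi_0}\Big\{|\hat\psi_1-\psi_1|+\Big|\frac{\psi_1}{\psi_0}\Big|\frac{1+|G_n|}{\sqrt n}\Big\}.$$

Also $E|G_n(s)|^2\le1$ and $E|\hat\psi_1(s)-\psi_1(s)|^2\le4\operatorname{Var}(W)/n$. The Cauchy–Schwarz inequality, (B.1) and the monotonicity of $\Lambda$ give

$$E|Z(t/2)|\le C(1+|t|)^{4m+1}n^{-1/2}e^{\bar\Lambda(|t|)}. \tag{B.3}$$

Let $\check M_V(t)=g(t/2)^{-2}n^{-1}\sum_jV_je^{it\bar W_j}$. This is unbiased for $M_V(t)$, and

$$E|\check M_V(t)-M_V(t)|\le\sqrt L\,n^{-1/2}/\psi_0(t/2). \tag{B.4}$$

Let $\mathcal A_n$ be the event that $|n^{-1}\sum_j|V_j|-E|V||\le1$ for every $V$, so that $P(\mathcal A_n)\ge1-C/n$. On $\mathcal A_n$, the disc defining $\tilde M_V$ has bounded radius and contains $M_V(t)$. Hence

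$$|\tilde M_V(t)-M_V(t)|\le\min\{C,\ |\check M_V(t)e^{-2Z(t/2)}-M_V(t)|\}.$$

Treating $|Z(t/2)|\le1$ and $|Z(t/2)|>1$ separately shows that the right side is at most $C\min\{1,|\check M_V(t)-M_V(t)|+|Z(t/2)|\}$. By (B.3) and (B.4),

$$E\big[|\tilde M_V(t)-M_V(t)|1_{\mathcal A_n}\big]\le C(1+|t|)^{4m+1}s_n(t).$$

Together with (B.2) and Markov's inequality, this yields

$$\sum_V\int\frac{|\tilde M_V(t)-M_V(t)|}{\tilde\sigma_n(t)}e^{-\sqrt{|t|}}dt=O_p(1). \tag{B.5}$$

Finally, take $\rho'\in(\rho,r)$, and let $\kappa^{(n)}$ be given by Lemma 4 for $\bar\Lambda$ and $\rho'$. By (B.2) and Lemma 5,

$$J(\tilde\kappa;\tilde\sigma_n)\le2J(\kappa^{(n)};\tilde\sigma_n)\le C(1+\zeta_n)n^{-1/2}e^{D_n(\rho';\bar\Lambda)}=O_p(\delta_n^*(\rho)). \tag{B.6}$$

Inequalities (A.3) and (A.4) hold for every realisation of the data and every weight in $\mathcal K$, with $S(\cdot)$ and $Q(\cdot)$ regarded as deterministic maps. They therefore apply to $(\tilde\kappa,\tilde M_V,\tilde\sigma_n)$, and the conclusion follows from (B.5) and (B.6). $\square$

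**B.2. Proof of Theorem 3 (ii).** For normal errors, $\Delta$ is independent of $(Y,X,\bar W)$ and has a fixed distribution. The error in $\bar W$ has characteristic function $g(t/2)^2$, which satisfies Assumption E (3) for $\Lambda^*\le\bar\Lambda$ with other constants. So Section A.2 applies to $\bar W$.

In the other case, use the construction of Section A.2 with $\Lambda^*$ in place of $\Lambda$. The density of $(W,W^{\rm r})$ satisfies

$$\int f(w)f_\epsilon(x-w)f_\epsilon(y-w)dw\ge c(1+x^2)^{-2}(1+y^2)^{-2}.$$

Hence (A.7) holds on $\mathbb R^2$ with the weight $(1+x^2)(1+y^2)$ and

$$F_n(x,y)=\int B_n(w)h(w)f_\epsilon(x-w)f_\epsilon(y-w)dw.$$

The corresponding component $F^\phi$ has Fourier transform $h^{\rm ft}(s+t+t_\phi)g(s)g(t)$. By Plancherel's identity,

$$\|(1+x^2)(1+y^2)F^\phi\|_2^2\le C\iint_{|s+t+t_\phi|\le1}(1+|s|)^{2m}(1+|t|)^{2m}e^{-2\Lambda(|s|)-2\Lambda(|t|)}ds\,dt.$$

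Write $v=|t_\phi|$. By subadditivity in the concave case and Jensen's inequality in the convex case,

$$\Lambda(|s|)+\Lambda(|t|)\ge\Lambda^*(|s|+|t|)\ge\Lambda^*(v-1)$$

on the domain of integration. So the part with $|s|\le2v+1$ contributes at most $C(1+v)^{4m+1}e^{-2\Lambda^*(v-1)}$.

On the remaining part, $v\le|t|\le2|s|$. Its contribution is at most

$$Ce^{-2\Lambda(v)}\int(1+|s|)^{4m}e^{-2\Lambda(|s|)}ds\le Ce^{-2\Lambda^*(v-1)},$$

because $\Lambda^*\le\Lambda$ and $\Lambda(s)/\log s\to\infty$. Thus (A.8) holds with $\Lambda^*$ in place of $\Lambda$ and $2m+\frac12$ in place of $m$. The rest of Section A.2 is unchanged. $\square$

## APPENDIX C. LEMMAS

**Lemma 1.** *Let $\Psi$ be a bounded measurable real function on $[0,\infty)$, and let $\tau,R>0$. There is a measurable function $u$ with $|u(\phi)|=\exp\Psi(\tau/|\cos\phi|)$ almost everywhere such that, for all $|w|\le R$,*

$$\frac1{2\pi}\int_{-\pi}^\pi u(\phi)e^{iw\tau/\cos\phi}d\phi=\exp\Big\{\frac2\pi\int_0^{\pi/2}\Psi\Big(\frac\tau{\cos\phi}\Big)d\phi-R\tau\Big\}.$$

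*Proof.* On the unit disc, define

$$t(z)=\frac{2\tau z}{1+z^2},\qquad v(z)=\tau\frac{1-z^2}{1+z^2},\qquad O(z)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\phi}+z}{e^{i\phi}-z}\Psi\Big(\frac\tau{|\cos\phi|}\Big)d\phi\Big\}.$$

The outer function $O$ is bounded and analytic, and its radial limits have modulus $\exp\Psi(\tau/|\cos\phi|)$ almost everywhere (Rudin, 1987, Chapter 17).

The functions $v\pm it=\tau(1\pm iz)/(1\mp iz)$ have positive real part, so $\Re v\ge|\Im t|$. For $|w|\le R$, the function $O(z)e^{iwt(z)-Rv(z)}$ is therefore bounded and analytic. Its value at zero, $O(0)e^{-R\tau}$, is the mean of its radial limits. On the circle, $t(e^{i\phi})=\tau/\cos\phi$ and $v(e^{i\phi})=-i\tau\tan\phi$. So $u(\phi)=O(e^{i\phi})e^{iR\tau\tan\phi}$ has the required properties. $\square$

For $s>0$, define $\Phi_s(t)=s-\sqrt{(s^2-t^2)_+}$.

**Lemma 2.** *For $a\ge0$ and $s>0$, the entire function*

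$$\chi_{a,s}(z)=\frac{\cosh(a\sqrt{s^2-z^2})}{\cosh(as)}$$

*is the characteristic function of a probability measure on $[-a,a]$. For real $t$ and complex $z$ with $|z-t|\le1/(1+|t|)$,*

$$|\chi_{a,s}(z)|\le e^{2a-a\Phi_s(t)}\times\begin{cases}2&\text{if }s<2|t|,\\ e^{t^2/s^2}&\text{if }s\ge2|t|.\end{cases}$$

*Proof.* As a function of $a$, $y(a)=\cosh(a\sqrt{s^2-t^2})$ solves $y''+t^2y=s^2y$ with $y(0)=1$ and $y'(0)=0$. Hence

$$y(a)=\cos(at)+s^2\int_0^a\frac{\sin\{(a-b)t\}}t\,y(b)db.$$

Both $\cos(bt)$ and $\sin(bt)/t$ are Fourier transforms of positive measures on $[-b,b]$. Iterating the equation expresses $y(a)$ as a series of Fourier transforms of positive measures on $[-a,a]$. Setting $t=0$ shows that their masses sum to $\cosh(as)$. This proves the first claim.

For the second, note that $|z^2-t^2|\le2$. The formula $|\Re\sqrt x|^2=(|x|+\Re x)/2$ then gives $|\Re\sqrt{s^2-z^2}|\le\sqrt{(s^2-t^2)_+}+2$. Put $x_1=a\sqrt{(s^2-t^2)_+}$ and $x_2=as$. Since $|\cosh x|\le\cosh(\Re x)$,

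$$|\chi_{a,s}(z)|\le e^{2a}\frac{\cosh x_1}{\cosh x_2}=e^{2a-a\Phi_s(t)}\frac{1+e^{-2x_1}}{1+e^{-2x_2}}.$$

The last ratio is at most $2$. If $a>0$ and $s\ge2|t|$, its logarithm is at most

$$e^{-2x_1}-e^{-2x_2}\le2(x_2-x_1)e^{-2x_1}\le\frac{x_2-x_1}{e\,x_1}\le\frac{t^2}{s^2}.\qquad\square$$

**Lemma 3.** *Suppose that $\Lambda$ satisfies Assumption E (1) and is concave. There is an absolutely continuous positive measure $\alpha_n$ on $(0,T_n]$, of infinite total mass, such that for all $t,\tau\ge0$,*

$$\Lambda_n(t)=\int\Phi_s(t)\,\alpha_n(ds),\qquad H_n(\tau)=\int\min\{s,\tau\}\,\alpha_n(ds).$$

*Proof.* For $0<a<b$, we have the elementary integrals

$$\int_{a^2}^{b^2}\frac{dx}{\sqrt{(x-a^2)(b^2-x)}}=\pi,\qquad\int_{a^2}^{b^2}\frac{dx}{x\sqrt{(x-a^2)(b^2-x)}}=\frac\pi{ab}.$$

The substitution $x=y^2$ then gives

$$\frac2\pi\int_a^b\frac{b\sqrt{y^2-a^2}}{y\sqrt{b^2-y^2}}dy=b-a=\frac2\pi\int_a^b\frac{a\sqrt{b^2-y^2}}{y\sqrt{y^2-a^2}}dy.$$

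These two identities imply, respectively,

$$\frac2\pi\int_0^u\frac{u\,\Phi_s(t)}{s\sqrt{u^2-s^2}}ds=\min\{t,u\},\qquad\frac2\pi\int_\tau^\infty\frac{\tau\,\Phi_s(t)}{t\sqrt{t^2-\tau^2}}dt=\min\{s,\tau\}. \tag{C.1}$$

The function $\Lambda_n$ is continuous and concave, vanishes at zero, and is constant beyond $T_n$. So $\Lambda_n(t)=\int\min\{t,u\}\nu_n(du)$, where $\nu_n((t,\infty))$ is the right derivative of $\Lambda_n$ at $t$. Define

$$\alpha_n(ds)=\frac2\pi\Big\{\int_{u>s}\frac{u}{s\sqrt{u^2-s^2}}\nu_n(du)\Big\}ds.$$

Its density is at least a multiple of $1/s$ near zero, so its mass is infinite. Both representations follow from (C.1), (A.1) and Tonelli's theorem. $\square$

**Lemma 4.** *Suppose that $\Lambda$ satisfies Assumption E (1), and let $0<\rho<r$. For each $n\ge2$ there is $\kappa^{(n)}\in\mathcal K$ such that, for all $t$ and all $l\le2d$,*

$$|(\kappa^{(n)}_l)^{\rm ft}(t)|\le C\exp\{D_n(\rho)-\Lambda_n(|t|)-2\sqrt{|t|}\}.$$

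*Proof.* Fix $\lambda>1$ with $\eta:=r-\lambda^2\rho>0$. We first construct a probability measure $\Pi_n$ on $[-\lambda^2\rho,\lambda^2\rho]$ such that, for a constant $A$ independent of $n$,

$$|\Pi_n^{\rm ft}(z)|\le C(1+|t|)^Ae^{D_n(\rho)-\Lambda_n(|t|)}\quad\text{whenever }t\in\mathbb R,\ |z-t|\le\frac1{1+|t|}. \tag{C.2}$$

*Case (a): $\Lambda$ is concave.* By Lemma 3, $\tau\mapsto\alpha_n((\tau,\infty))$ is finite and continuous on $(0,\infty)$, and it decreases from infinity to zero. Choose $\tau$ at which it equals $\rho$. Then

$$\int_0^\tau s\,\alpha_n(ds)=H_n(\tau)-\rho\tau\le D_n(\rho).$$

With $s_0=\max\{\tau,1\}$, it follows that $\int_0^{s_0}s\,\alpha_n(ds)\le D_n(\rho)+\rho$.

For $j\ge0$, put $s_j=\lambda^js_0$ and $a_j=\lambda\alpha_n((s_j,s_{j+1}])$. Only finitely many $a_j$ are nonzero, and $\sum_ja_j\le\lambda\rho$. By Lemma 2, $\Pi_n^{\rm ft}=\prod_j\chi_{a_j,s_j}$ defines a probability measure on $[-\lambda\rho,\lambda\rho]$.

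We have $\Phi_s(t)=s\Phi_1(|t|/s)$, and $\Phi_1$ is nondecreasing on $[0,\infty)$. So $\Phi_s\le\lambda\Phi_{s_j}$ for $s\in(s_j,s_{j+1}]$. Using also $\Phi_s\le s$,

$$\sum_ja_j\Phi_{s_j}(t)\ge\int_{s_0}^\infty\Phi_s(t)\,\alpha_n(ds)\ge\Lambda_n(|t|)-D_n(\rho)-\rho.$$

Since $s_0\ge1$, at most $1+\log(1+2|t|)/\log\lambda$ indices have $s_j<2|t|$. The sum of $t^2/s_j^2$ over the other indices is bounded. Multiplying the bounds of Lemma 2 gives (C.2).

*Case (b): $\Lambda$ is convex and $\Lambda(t)/t\to\mu<\infty$.* Then $\mu>0$ and $\Lambda(t)\le\mu t\le\Lambda(\lambda t)+C$. Apply Case (a) to the function $\mu t$, with $\lambda\rho$ in place of $\rho$. Then (C.2) follows from (A.2).

*Case (c): $\Lambda$ is convex and $\Lambda(t)/t\to\infty$.* Take $\Pi_n^{\rm ft}=\chi_{a,s}$ with $a=\lambda\rho$ and $s=T_n/\lambda$, and recall that $D_n(\rho)\ge\ell_n-\rho T_n$. For $|t|\ge s$, Lemma 2 gives

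$$|\Pi_n^{\rm ft}(z)|\le Ce^{-\rho T_n}\le Ce^{D_n(\rho)-\Lambda_n(|t|)}.$$

For $|t|<s$, convexity and $T_n=o(\ell_n)$ give $\Lambda_n(|t|)\le\ell_n/\lambda\le D_n(\rho)+C$, while $|\Pi_n^{\rm ft}(z)|\le C$. So (C.2) holds in this case too.

It remains to smooth $\Pi_n$. Following Ingham (1934), let $\omega$ be the density of $c_0\sum_{j\ge1}j^{-3/2}\upsilon_j$, where the $\upsilon_j$ are independent and uniform on $[-1,1]$, and $c_0\sum_jj^{-3/2}=\eta$. For $b>0$ we have $|\operatorname{sinc}(bz)|\le e^{b|\Im z|}\min\{1,1/(b|\Re z|)\}$. Counting the indices with $c_0j^{-3/2}|\Re z|\ge e$ gives

$$|\omega^{\rm ft}(z)|\le C\exp(-c|\Re z|^{2/3})\quad\text{for }|\Im z|\le1. \tag{C.3}$$

Set $\kappa^{(n)}=C_0\,\Pi_n*\omega$, which is continuous, nonnegative and supported in $I$. The matrix $\int\omega(w-y)\mathbf p(w)\mathbf p(w)'dw$ is positive definite and continuous in $y\in I$. So a single constant $C_0$ ensures the eigenvalue condition of $\mathcal K$ for all $n$.

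Up to a factor of modulus one, $(\kappa_l^{(n)})^{\rm ft}$ is the $l$-th derivative of $C_0\Pi_n^{\rm ft}\omega^{\rm ft}$. Cauchy's estimate on the disc in (C.2), together with (C.3), bounds it by

$$C(1+|t|)^{A+l}e^{-c|t|^{2/3}}e^{D_n(\rho)-\Lambda_n(|t|)}.$$

This implies both the stated bound and the decay condition of $\mathcal K$. $\square$

**Lemma 5.** *Under Assumption E (1), if $0<\rho<\rho'$, then $D_n(\rho';\bar\Lambda)\le D_n(\rho;\Lambda^*)+C$.*

*Proof.* If $\Lambda$ is convex, then $\bar\Lambda=\Lambda^*$ and the claim is immediate. Suppose that $\Lambda$ is concave, so that $\Lambda^*=\Lambda$, and let $\mu=\lim_{t\to\infty}\Lambda(t)/t$.

If $\mu>0$, put $\lambda=\rho'/\rho$. Then $\bar\Lambda(t)\le\lambda\mu t+C\le\Lambda(\lambda t)+C$, and (A.2) applies.

If $\mu=0$, use $\min\{\bar\Lambda(t),\ell_n\}\le2\Lambda_n(t/2)$ and split the integral (A.1) for $H_n(\tau/2;\Lambda)$ at $t=\tau$. This gives

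$$H_n(\tau;\bar\Lambda)\le2H_n(\tau/2;\Lambda)\le2\Lambda(\tau)+H_n(\tau;\Lambda).$$

The claim follows because $2\Lambda(\tau)\le(\rho'-\rho)\tau+C$. $\square$
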